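# Differentiating the Gradient Formula for Regularized Optimal Transport Losses: Sharp Bounds at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are trained with optimal transport losses through a formula that expresses the gradient in terms of a Kantorovich potential. Houdard et al. (2023) proved this formula and showed that the entropic loss is $\mathscr C^1$ in the generator parameters. We determine the exact worst-case order of all its higher derivatives. For a smooth cost and generator, regularization $\lambda$, data dimension $d$, latent dimension $s$ and $J\le\infty$ data points, the derivative of order $k\ge2$ is bounded by a constant times

$$\lambda^{1-k}M^{k-2},\qquad M=\min\{J,\ \lambda^{-\min(s,d-1)/2}\}.$$

No density, connectedness or minimal weight is assumed of either distribution. For analytic models, the gradient formula remains valid on a complex ball whose radius is of order $\lambda/M$. Examples with the quadratic cost attain the bound, up to a constant factor, for all $k$, $\lambda$ and $J$. We also prove the first-order formula under weaker hypotheses, in particular without uniqueness of the potential in the unregularized semi-discrete case.

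## 1 Introduction

A generative model is a distribution $\mu_\theta=g_\theta\sharp\zeta$, obtained by passing a noise $Z\sim\zeta$ through a map $g_\theta$. A common way of fitting it to a data distribution $\nu$ is to minimize

$$h_\lambda(\theta)=W_\lambda(\mu_\theta,\nu)=\min_{\pi\in\Pi(\mu_\theta,\nu)}\int c\,d\pi+\lambda\,\mathrm{KL}(\pi|\mu_\theta\otimes\nu).$$

Guarantees for an optimization method depend on the size of the derivatives of $h_\lambda$. Second derivatives govern gradient steps, and third derivatives govern Newton-type steps. Since $\lambda$ must be small to limit the entropic bias, the dependence on $\lambda$ is the main issue.

### 1.1 The gradient formula and its derivatives

Let $\psi^{c,\lambda}$ be the regularized $c$-transform of $\psi$, and set $F_\lambda(\psi,\theta)=\mathbb E[\psi^{c,\lambda}(g_\theta(Z))]$. For a Kantorovich potential $\psi_*$ at $\theta_0$, the gradient formula reads

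$$\nabla h_\lambda(\theta_0)=\nabla_\theta F_\lambda(\psi_*,\theta_0).\tag{Grad-OT}$$

The variation of the potential does not appear in this identity, but it appears as soon as the identity is differentiated. The Hessian needs only an $L^2$ bound on this variation, which follows from orthogonality. Derivatives of order three and higher need stronger bounds. We will see that this is where the dimension and the size of the dataset enter.

### 1.2 Related works

Arjovsky et al. (2017) obtained (Grad-OT) for the 1-Wasserstein cost, assuming that both sides exist. Houdard et al. (2023) proved existence in two settings. Their Theorems 3 and 4 treat $\lambda=0$ and finite data, assuming that potentials are unique and that all Laguerre interfaces are negligible. Their Theorem 5 shows that $h_\lambda$ is $\mathscr C^1$ for $\lambda>0$. Le (2026) describes the Clarke subdifferential of $h_0$ through optimal plans, for continuously differentiable models.

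At second order, Sanjabi et al. (2018) found a Lipschitz constant of order $1/\lambda$ for the gradient in the discrete case. Divol et al. (2024) proved tight stability bounds of the same order for entropic maps. A discrete Hessian formula can be found in Ye et al. (2026).

The closest work on higher derivatives is that of Carlier et al. (2024, Theorem 2.3 and the comments following it). They prove $\mathscr C^k$ regularity of the potentials along smooth pushforward paths, for arbitrary compactly supported marginals. Their estimates are exponential in $\operatorname{osc}(c)/\lambda$. Carlier et al. (2023) prove analyticity in $\lambda$ and in the cost by the implicit function theorem, without quantifying the radius. Polynomial bounds on potentials have been obtained under geometric assumptions (Delalande, 2022; Belomestny, 2026). Thus qualitative smoothness and the order $1/\lambda$ at $k=2$ are known. To our knowledge, the orders for $k\ge3$, the complex radius and the matching examples are new.

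Our proofs borrow several ideas. The duality between uniform bounds and the $\ell^1$ norm of electrical flows, and the use of voltage level sets, come from electrical routing (Kelner & Maymounkov, 2009; Florescu et al., 2024). The coordinates of Section 4.3 are those of Minty (1962), used in transport by McCann et al. (2012) and Carlier et al. (2023). The example of Section 6 is a discrete curve in the spirit of Osgood (1903).

### 1.3 Contributions and outline

- Our main result, Theorem 2, bounds every derivative of $h_\lambda$ and of the potential, uniformly in $\zeta$ and $\nu$. It also extends (Grad-OT) to complex parameters.
- Theorem 3 shows that the bounds on $h_\lambda$ are optimal jointly in $\lambda$ and $J$, with no logarithmic gap.
- As a complement, Theorem 1 recovers the differentiability statements of Houdard et al. (2023, Theorems 3–5) from weaker hypotheses, by a primal envelope argument.

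Section 2 sets up the problem and Section 3 treats the first order. Section 4 proves the linear estimate behind the main result, which is established in Section 5. Section 6 gives the lower bounds.

## 2 The Learning Problem in Latent Variables

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact, $c:\mathcal X\times\mathcal Y\to\mathbb R$ continuous, and $\Theta\subset\mathbb R^q$ open. The maps $g_\theta:\mathcal Z\to\mathcal X$ are measurable, and $\mathcal Y$ is the support of $\nu$. We write

$$C_\theta(z,y)=c(g_\theta(z),y).$$

Integrals with no indicated measure are taken against $\zeta\otimes\nu$. A function is *additive* if it has the form $u(z)+w(y)$.

### 2.1 Primal and dual formulations

Recall that

$$\psi^{c,\lambda}(x)=-\lambda\log\int e^{(\psi(y)-c(x,y))/\lambda}d\nu(y)\quad(\lambda>0),\qquad \psi^{c,0}(x)=\min_{y}\,[c(x,y)-\psi(y)].$$

A Kantorovich potential is a maximizer of $F_\lambda(\psi,\theta)+\int\psi\,d\nu$, and the maximum equals $h_\lambda(\theta)$. For finite $\mathcal Y$, the Laguerre interface $A_\psi$ is the set of $x$ at which the minimum defining $\psi^{c,0}(x)$ is attained more than once.

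The primal problem can be written in the latent variable:

$$h_\lambda(\theta)=\min_{\gamma\in\Pi(\zeta,\nu)}\int C_\theta\,d\gamma+\lambda\,\mathrm{KL}(\gamma|\zeta\otimes\nu).\tag{1}$$

Indeed, pushing $\gamma$ forward does not increase the entropy, and a plan $\pi$ lifts to $\zeta(dz)\pi(dy|g_\theta(z))$ with the same value.

For $\lambda>0$ we use the standard duality theorem (see Houdard et al., 2023, Section 2.1). There are continuous potentials $\varphi_\theta,\psi_\theta$, normalized by $\int\psi_\theta\,d\nu=0$, such that

$$\Phi_\theta(z,y)=\varphi_\theta(g_\theta(z))+\psi_\theta(y),\qquad \rho_\theta=e^{(\Phi_\theta-C_\theta)/\lambda}$$

satisfy $\int\rho_\theta\,d\nu=\int\rho_\theta\,d\zeta=1$ and $h_\lambda(\theta)=\int\Phi_\theta$. We say that $\rho_\theta$ has *unit marginals*. It is the density of the minimizer of (1).

### 2.2 Regularity hypotheses

Fix $L\ge1$, and suppose that $\mathcal X$ lies in the open ball $U$ of radius $L$ centered at $0$. Derivatives are measured in operator norm.

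**Definition 1.** Let $k\ge2$. Hypothesis $(R_k)$ holds if the maps $c(\cdot,y)$ on $U$ and $\theta\mapsto g_\theta(z)$ on $\Theta$ are $\mathscr C^k$, with derivatives of orders $1,\dots,k$ bounded by $L$ and uniformly continuous, uniformly in $y$ and $z$.

The model is *analytic at $\theta_0$* if $(R_2)$ holds and each map $\theta\mapsto C_\theta(z,y)$ extends holomorphically, with modulus at most $L$, to the complex ball of center $\theta_0$ and radius $1/L$.

**Definition 2.** The generator has *latent dimension $s$* if $\mathcal Z$ lies in the centered open ball of radius $L$ in $\mathbb R^s$, and each $g_\theta$ extends to a $\mathscr C^2$ map from this ball to $U$ whose first two derivatives are bounded by $L$. When this is not assumed, we put $s=\infty$.

These conditions hold, locally in $\theta$, for the quadratic cost and networks with bounded input and $\tanh$, sigmoid or softplus activations.

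Let $J\in\{2,3,\dots,\infty\}$ be an upper bound on the cardinality of $\mathcal Y$. For $0<\lambda\le1$, define

$$m=\min(s,d-1),\qquad M=\min\{J,\lambda^{-m/2}\}\ge1.\tag{2}$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $L,d,s,k$.

### 2.3 A two-point example

Take $c(x,y)=|x-y|^2$ and $g_\theta(z)=\theta z_1e_1$, with $\zeta$ and $\nu$ uniform on $\{\pm e_1\}$. The function $e^{2\theta z_1y_1/\lambda}/\cosh(2\theta/\lambda)$ has unit marginals and the required exponential form. Hence

$$h_\lambda(\theta)=1+\theta^2-\lambda\log\cosh(2\theta/\lambda),\qquad \sup_{|\theta|<1}|h_\lambda^{(k)}(\theta)|\asymp\lambda^{1-k}\quad(k\ge2).\tag{3}$$

This accounts for the factor $\lambda^{1-k}$. The factor $M^{k-2}$ will come from perturbations that accumulate along a chain of $M$ data points.

## 3 Gradient formula at first order

**Theorem 1.** *Let $\psi_*$ be a Kantorovich potential at $\theta_0$. Assume that*

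1. *$\theta\mapsto C_\theta(z,y)$ is differentiable at $\theta_0$ for almost every $(z,y)$;*
2. *for some $K\in L^1(\zeta)$ and each $\theta$ near $\theta_0$, $|C_\theta-C_{\theta_0}|\le K(z)|\theta-\theta_0|$ almost everywhere;*
3. *either $\lambda>0$, or $\lambda=0$, $\mathcal Y$ is finite and $\mu_{\theta_0}(A_{\psi_*})=0$.*

*Then both sides of (Grad-OT) exist and equal $\int\nabla_\theta C_{\theta_0}\,d\gamma_0$, where $\gamma_0$ is the minimizer of (1) at $\theta_0$.*

*Proof.* Let $\gamma_\theta$ minimize (1). Then

$$\int(C_\theta-C_{\theta_0})\,d\gamma_\theta\le h_\lambda(\theta)-h_\lambda(\theta_0)\le\int(C_\theta-C_{\theta_0})\,d\gamma_0.\tag{4}$$

The suboptimality of $\gamma_\theta$ in the problem at $\theta_0$ is at most $2\mathbb E[K]\,|\theta-\theta_0|$. If $\lambda>0$, it equals $\lambda\,\mathrm{KL}(\gamma_\theta|\gamma_0)$, so $\gamma_\theta\to\gamma_0$ in total variation by Pinsker's inequality.

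If $\lambda=0$, it equals $\int(C_{\theta_0}-\psi_*-\psi_*^{c,0}\circ g_{\theta_0})\,d\gamma_\theta$. For almost every $z$, the integrand vanishes at exactly one point $T(z)$ and is at least some $\epsilon(z)>0$ elsewhere. Thus $\gamma_0$ is carried by the graph of $T$, and $\gamma_\theta(y\ne T(z))\to0$. Again the convergence holds in total variation.

The first marginal of $|\gamma_\theta-\gamma_0|$ is at most $2\zeta$, so $\int K\,d|\gamma_\theta-\gamma_0|\to0$. The outer terms of (4) therefore differ by $o(|\theta-\theta_0|)$. Since $\gamma_0\ll\zeta\otimes\nu$, dominated convergence gives the gradient of $h_\lambda$.

Finally, $F_\lambda(\psi_*,\theta)$ is the minimum of $\int(C_\theta-\psi_*)\,d\gamma+\lambda\mathrm{KL}(\gamma|\zeta\otimes\nu)$ over all $\gamma$ with first marginal $\zeta$. At $\theta_0$, this problem has the same minimizer $\gamma_0$ and the same expressions for the suboptimality. The argument therefore applies to it unchanged. ∎

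**Remark 1.** Only one interface at one parameter has to be negligible, and the potential need not be unique. A ReLU generator with bounded input is allowed at any $\theta_0$ where it is almost surely differentiable.

## 4 A linear estimate that is uniform in the marginals

In Sections 4 and 5 we assume $(R_2)$ and $0<\lambda\le1$. Fix $\theta_0$ and write $C_0=C_{\theta_0}$. Let $\mathbb B$ be the complex space $L^\infty(\zeta\otimes\nu)$, and $\mathbb A$ its subspace of additive functions.

### 4.1 Residuals and unit flows

A weight is *admissible* if it has the form

$$\omega=\exp\big((\Phi-C_0)/\lambda+\beta\big),\qquad \Phi\in\mathbb A\text{ and }\beta\in\mathbb B\text{ real},\quad\|\beta\|_\infty\le1.$$

Its marginals are not prescribed. A real $R\in\mathbb B$ is an *$\omega$-residual* of a real $E\in\mathbb B$ if $E-R\in\mathbb A$ and $\int R\omega\,d\nu=\int R\omega\,d\zeta=0$ almost everywhere.

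An *edge* is a triple $e=(z,a,b)\in\mathcal Z\times\mathcal Y^2$, with endpoints $a,b$. We write $\Delta E(e)=E(z,b)-E(z,a)$, and similarly for functions on $\mathcal Y$. Define the measure

$$d\kappa(e)=\frac{\omega(z,a)\,\omega(z,b)}{2\int\omega(z,\cdot)\,d\nu}\,d\zeta(z)\,d\nu(a)\,d\nu(b).$$

Its density lies between two positive constants. Let $S_+,S_-\subset\mathcal Y$ have positive measure, and put $\sigma=\mathbf 1_{S_+}/\nu(S_+)-\mathbf 1_{S_-}/\nu(S_-)$. The Riesz theorem, applied modulo constants, gives a real $G\in L^2(\nu)$ such that

$$\int\Delta G\,\Delta\chi\,d\kappa=\int\chi\sigma\,d\nu\qquad\text{for all }\chi\in L^2(\nu).\tag{5}$$

We call the finite measure $f=|\Delta G|\,\kappa$ a *unit flow*. Let $I(e)$ be the interval between $G(a)$ and $G(b)$, closed on the left and open on the right. Taking $\chi=\mathbf 1_{G>t}$ in (5) gives

$$f\{e:t\in I(e)\}\le1\qquad\text{for every }t\in\mathbb R.\tag{6}$$

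For $E\in\mathbb B$, set

$$|||E|||=2\|E\|_\infty+\sup_f\int|\Delta E|\,df,$$

where the supremum runs over the unit flows of all admissible weights.

**Lemma 1.** *If $\omega$ is admissible and $R$ is an $\omega$-residual of $E$, then $\|R\|_\infty\le|||E|||$.*

*Proof.* Write $R=E-u(z)-w(y)$. Expanding the product and using both marginal conditions gives $\int\Delta R\,\Delta G\,d\kappa=0$. By (5),

$$\int w\sigma\,d\nu=\int\Delta E\,\Delta G\,d\kappa\le\int|\Delta E|\,df.$$

Varying $S_\pm$ bounds the essential oscillation of $w$ by $\sup_f\int|\Delta E|\,df$. Since $R(z,\cdot)$ has zero weighted mean, it is bounded by its own oscillation, which is at most $2\|E\|_\infty+\operatorname{osc}w$. ∎

### 4.2 Exchanging endpoints

Fix a unit flow $f$ and a bounded measurable function $\ell\ge0$ on edges. Edges with an empty interval are $f$-negligible and will be ignored.

Two edges are *near* if the distance between their intervals is smaller than both lengths. They are *interlaced* if each interval contains an endpoint of the other. Put

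$$\Gamma(e,e')=\min(\ell(e),\ell(e'))\,\mathbf 1_{\rm near}+(\ell(e)+\ell(e'))\,\mathbf 1_{\rm interlaced}.$$

An *exchange* swaps an endpoint $p$ of $e=(z,a,b)$ with an endpoint $p'$ of $e'=(z',a',b')$, producing a pair $(\bar e,\bar e')$. Each of the four exchanges preserves $(\zeta\otimes\nu\otimes\nu)^{\otimes2}$. It multiplies the density of $\kappa\otimes\kappa$ by

$$\Lambda=\frac{\omega(z,p')\,\omega(z',p)}{\omega(z,p)\,\omega(z',p')}.$$

**Lemma 2.** *Let $\mathcal P$ be a measurable set of pairs of edges. Suppose that each pair in $\mathcal P$ that is not near has an exchange with $\min(\ell(e),\ell(e'))\le B\Lambda\,\Gamma(\bar e,\bar e')$. Then*

$$\iint_{\mathcal P}\min(\ell(e),\ell(e'))\,df\,df\le12(1+4B)\int\ell\,df.$$

*Proof.* Suppose that $I(e)=[t,t+l)$ and that $e'$ is near $e$, with $|I(e')|\ge l$. Then $I(e')$ contains one of $t-l,\ t,\ t+l,\ t+2l$. By (6), these edges $e'$ have mass at most $4$. Likewise, the edges interlaced with $e$ have mass at most $2$. By symmetry,

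$$\iint\Gamma\,df\,df\le12\int\ell\,df.\tag{7}$$

This bounds the contribution of the near pairs.

A pair that is not near has intervals $[t_1,t_2)$ and $[t_3,t_4)$ with $t_3-t_2\ge\min(t_2-t_1,t_4-t_3)$. After any exchange, the intervals are either $[t_1,t_3),[t_2,t_4)$ or $[t_1,t_4),[t_2,t_3)$. In both cases the new pair is near, and the product of the lengths has not decreased. The exchange therefore multiplies the density of $f\otimes f$ by at least $\Lambda$. Changing variables in each of the four exchanges bounds the remaining contribution by $4B\iint\Gamma\,df\,df$, and (7) concludes. ∎

### 4.3 Length of a unit flow

Write $x(z)=g_{\theta_0}(z)$ and $\eta(z,y)=Lx(z)-\nabla_xc(x(z),y)$. For an edge $e=(z,a,b)$, let

$$\eta_e=\tfrac12\big(\eta(z,a)+\eta(z,b)\big),\qquad\delta_e=\tfrac12\big(\eta(z,b)-\eta(z,a)\big),\qquad\ell(e)=|\delta_e|+\sqrt\lambda.$$

**Proposition 1.** *Every unit flow satisfies $\int\ell\,df\lesssim\lambda^{-(d-1)/2}$.*

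*Proof.* We attach a tube to each edge and show that the tubes overlap little on average. Let $T_e$ be the $\sqrt\lambda$-neighborhood of the segment

$$\{x(z)+\eta_e+t\delta_e:\ |t|\le1/4\}.$$

Call $e$ *increasing* if $G(a)<G(b)$. Let $\mathcal P$ be the set of pairs of increasing edges with $T_e\cap T_{e'}\ne\emptyset$ and $\langle\delta_e,\delta_{e'}\rangle\ge0$. We first check the hypothesis of Lemma 2, with $B\lesssim1$.

Take a pair in $\mathcal P$ that is not near. Put $x=x(z)$, $x'=x(z')$, $u=x-x'$ and $r=|u|/\sqrt\lambda$. Taylor's inequality gives

$$c(x,p')+c(x',p)-c(x,p)-c(x',p')\le\langle u,\eta(z,p)-\eta(z',p')\rangle.$$

Additive terms cancel in $\Lambda$, so

$$\Lambda\ge\exp\big(-4-\langle u,\eta(z,p)-\eta(z',p')\rangle/\lambda\big).\tag{8}$$

We also have, for every $y$,

$$|\eta(z,y)-\eta(z',y)|\le2Lr\sqrt\lambda.\tag{9}$$

As the tubes meet, there are $t,t'\in[-\frac14,\frac14]$ such that $v=\eta_e+t\delta_e-\eta_{e'}-t'\delta_{e'}$ satisfies $|u+v|\le2\sqrt\lambda$. Hence

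$$|v|\le(2+r)\sqrt\lambda,\qquad\langle u,v\rangle/\lambda\le2r-r^2\le2-r^2/2.\tag{10}$$

Set $\tau=|t-t'|\le\frac12$ and

$$V=\frac{\langle u,\eta_e-\eta_{e'}\rangle}{\lambda},\qquad P_-=\frac{|\langle u,\delta_e-\delta_{e'}\rangle|}{\lambda},\qquad P_+=\frac{|\langle u,\delta_e+\delta_{e'}\rangle|}{\lambda}.$$

Since $t\delta_e-t'\delta_{e'}=\frac{t+t'}2(\delta_e-\delta_{e'})+\frac{t-t'}2(\delta_e+\delta_{e'})$, inequality (10) gives

$$V\le2-r^2/2+P_-/4+\tau P_+/2.\tag{11}$$

The quantity $\langle u,\eta(z,p)-\eta(z',p')\rangle/\lambda$ takes the two values $V\pm P_-$ for the exchanges $a\leftrightarrow a'$ and $b\leftrightarrow b'$. It takes the values $V\pm P_+$ for the other two.

*Case 1: $\tau P_+\le P_-+1$.* Choose the exchange with value $V-P_-$. By (8) and (11), $\Lambda\gtrsim e^{r^2/2}$. The new edges are near, with endpoint sets $\{a',b\}$ and $\{a,b'\}$. We have

$$\eta(z,b)-\eta(z',a')=v+(1-t)\delta_e+(1+t')\delta_{e'},$$
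$$\eta(z',b')-\eta(z,a)=-v+(1+t)\delta_e+(1-t')\delta_{e'}.$$

Because $\langle\delta_e,\delta_{e'}\rangle\ge0$, both vectors have norm at least $\frac34|\delta_e|-|v|$. Using (9), (10) and $\ell\ge\sqrt\lambda$, we obtain

$$\ell(e)\lesssim(1+r)\min(\ell(\bar e),\ell(\bar e'))\lesssim\Lambda\,\Gamma(\bar e,\bar e').$$

*Case 2: $\tau P_+>P_-+1$.* Choose the exchange with value $V-P_+$, which is at most $2-r^2/2-P_+/2$ by (11). Since $P_+>1/\tau$, we get $\Lambda\gtrsim(1+r)/\tau$.

The new endpoint sets are $\{a,a'\}$ and $\{b,b'\}$. The new edges are interlaced, because $e$ and $e'$ are increasing and have separated intervals. By (9),

$$|\eta_e-\eta_{e'}|+|\delta_e-\delta_{e'}|\le|\eta(z,a)-\eta(z',a')|+|\eta(z,b)-\eta(z',b')|\lesssim(1+r)\,\Gamma(\bar e,\bar e').$$

The identity $(t-t')\delta_e=v-(\eta_e-\eta_{e'})-t'(\delta_e-\delta_{e'})$ now gives $\tau\ell(e)\lesssim(1+r)\Gamma(\bar e,\bar e')$. Thus $\ell(e)\lesssim\Lambda\,\Gamma(\bar e,\bar e')$ again.

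*Counting.* The tubes lie in a ball of radius $\lesssim1$, and $\operatorname{vol}(T_e)\asymp\alpha\,\ell(e)$ with $\alpha=\lambda^{(d-1)/2}$. By symmetry, increasing edges carry half of $\int\ell\,df$. Classify them by the orthant containing $\delta_e$. One class $\mathcal O$ carries a fraction at least $2^{-d-1}$ of $\int\ell\,df$.

Let $N(\xi)=\int_{\mathcal O}\mathbf 1_{T_e}(\xi)\,df(e)$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\Big(\alpha\int\ell\,df\Big)^2\lesssim\Big(\int N\,d\xi\Big)^2\lesssim\int N^2d\xi\lesssim\alpha\iint_{\mathcal P}\min(\ell(e),\ell(e'))\,df\,df\lesssim\alpha\int\ell\,df.$$

Since $\int\ell\,df$ is finite, the result follows. ∎

**Corollary 1.** *For $E\in\mathbb B$ and $v\in\mathbb C^q$,*

$$|||E|||\le2J\|E\|_\infty,\qquad|||E|||\lesssim\lambda^{-1/2}M\|E\|_\infty,\qquad|||D_\theta C_{\theta_0}[v]|||\lesssim M|v|.\tag{12}$$

*In particular, $|||\cdot|||$ is an equivalent norm on $\mathbb B$.*

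*Proof.* We bound the total mass of a unit flow in three ways.

- If $J<\infty$, each nonempty $I(e)$ contains a non-maximal value of $G$. By (6), the mass is at most $J-1$.
- Since $\ell\ge\sqrt\lambda$, Proposition 1 shows that the mass is $\lesssim\lambda^{-d/2}$.
- If $s<\infty$, the mass is $\lesssim\lambda^{-s/2}$. Indeed, Proposition 1 used only that the cost has a bounded Lipschitz gradient in its first variable, on a ball. It therefore applies in $\mathbb R^s$, with position $z$ and cost $C_0$.

The first two inequalities follow. For $E=D_\theta C_{\theta_0}[v]$ we have both $|\Delta E|\lesssim|v|$ and $|\Delta E|\le2L|v|\,\ell$. The mass bounds and Proposition 1 then give the third. ∎

## 5 Gradient formula at higher order

### 5.1 Complex perturbations of the cost

The imaginary part of the *nonlinear* marginal equations is a *linear* residual equation for another admissible weight. As Lemma 1 is uniform in the weight, it controls complex solutions on a whole ball.

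**Proposition 2.** *Let $\Omega=\{E\in\mathbb B:|||E|||<\lambda\}$. There is a holomorphic map $\Phi:\Omega\to\mathbb A$ such that*

$$\rho=e^{(\Phi(E)-C_0-E)/\lambda}\text{ has unit marginals},\qquad\|\operatorname{Im}(\Phi(E)-E)\|_\infty\le\lambda.$$

*If $\theta\in\Theta$ and $C_\theta-C_0\in\Omega$, then $\Phi(C_\theta-C_0)=\Phi_\theta$. Set $\mathcal V(E)=\int\Phi(E)$ and $R_i=E_i-D\Phi(E)[E_i]$. Throughout $\Omega$,*

$$D\mathcal V[E_1]=\int E_1\rho,\quad D^2\mathcal V[E_1,E_2]=-\frac1\lambda\int R_1R_2\,\rho,\quad D^3\mathcal V[E_1,E_2,E_3]=\frac1{\lambda^2}\int R_1R_2R_3\,\rho,\tag{13}$$

$$|D\mathcal V[E_1]|\le2\|E_1\|_\infty,\qquad|D^2\mathcal V[E_1,E_2]|\le\frac4\lambda\|E_1\|_\infty\|E_2\|_\infty.\tag{14}$$

*Proof.* Let $\mathsf Pu=\int u\,d\nu+\int u\,d\zeta-\int u$. This is a bounded projection of $\mathbb B$ onto $\mathbb A$, and it is orthogonal in $L^2$. Having unit marginals means $\mathsf P\rho=1$. For $E\in\Omega$, call $\Phi\in\mathbb A$ a *solution* if $\mathsf P\rho=1$ and the phase $\vartheta=\operatorname{Im}(\Phi-E)/\lambda$ satisfies $\|\vartheta\|_\infty<\pi/2$.

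*Uniqueness.* We use the classical Noshiro–Warschawski argument. For two solutions, $\rho_1-\rho_2=(\Phi_1-\Phi_2)Q/\lambda$, where

$$Q=\int_0^1e^{(t\Phi_1+(1-t)\Phi_2-C_0-E)/\lambda}\,dt$$

has positive real part. The marginals of $\rho_1-\rho_2$ vanish, so $\int|\Phi_1-\Phi_2|^2Q=0$ and $\Phi_1=\Phi_2$. In particular, $\Phi_\theta$ is the only solution for $E=C_\theta-C_0$.

*A priori bounds.* For a solution, put $\omega=|\rho|\sin\vartheta/\vartheta$, where the quotient equals $1$ at $\vartheta=0$. This weight is admissible, because $\|E\|_\infty\le\lambda/2$ and $\log(\pi/2)<1/2$. The function $\operatorname{Im}\rho=\vartheta\omega$ has zero marginals, so $-\lambda\vartheta$ is an $\omega$-residual of $\operatorname{Im}E$. Lemma 1 gives

$$\|\vartheta\|_\infty\le|||E|||/\lambda<1,\qquad\text{hence}\quad\operatorname{Re}\rho\ge|\rho|/2,\quad\int|\rho|\le2.\tag{15}$$

Next, write $\operatorname{Re}\rho=u(z)w(y)H(z,y)$ with $u,w>0$ and $H=e^{-(C_0+\operatorname{Re}E)/\lambda}\cos\vartheta$. We have $H_-\le H\le H_+$, for positive constants independent of $E$. The marginal equations give $u=1/\int wH\,d\nu$, $w=1/\int uH\,d\zeta$ and $\int uwH=1$. Therefore

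$$(H_-/H_+)^2\le\operatorname{Re}\rho\le(H_+/H_-)^2.\tag{16}$$

These constants are exponential in $1/\lambda$. They are used only to prove existence.

*Existence.* At a solution, consider the operator $\mathsf T\Psi=\mathsf P(\rho\Psi)$. By (15), (16) and the Lax–Milgram theorem, it is invertible on additive $L^2$ functions, uniformly in $E$. If $\Psi=u(z)+w(y)$ with $\int u\,d\zeta=0$, then

$$u=\int\mathsf T\Psi\,d\nu-\int\rho w\,d\nu,\qquad w=\int\mathsf T\Psi\,d\zeta-\int\rho u\,d\zeta.$$

These identities turn the $L^2$ bound into an $L^\infty$ bound. So $\mathsf T$ is invertible on $\mathbb A$, again uniformly in $E$. By the holomorphic implicit function theorem, each solution continues locally and holomorphically in $E$.

Fix $E\in\Omega$ and continue the solution $\Phi_{\theta_0}$ along $tE$, $0\le t\le1$. Its derivative $\mathsf T^{-1}\mathsf P(\rho E)$ is bounded, so it has a limit at the end of any interval of existence. By (15), this limit is again a solution. The continuation thus reaches $t=1$. By uniqueness, the local solutions form one holomorphic map.

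*Derivatives.* We have $D\rho[E_i]=-R_i\rho/\lambda$, so $R_i\rho$ has zero marginals. It follows that

$$\int E_1\rho=\int D\Phi[E_1]\,\rho=D\mathcal V[E_1].$$

Differentiating gives $D^2\mathcal V[E_1,E_2]=-\lambda^{-1}\int E_1R_2\rho$, in which $E_1$ may be replaced by $R_1$. The derivatives of $R_1$ and $R_2$ are additive, so they contribute nothing to the next differentiation. This proves (13).

Finally, $\int|R_2|^2\rho=\int R_2\overline{E_2}\,\rho$. With (15), this gives $\|R_2\|_{L^2(|\rho|)}\le2\|E_2\|_{L^2(|\rho|)}$. Then (14) follows from the Cauchy–Schwarz inequality and $\int|\rho|\le2$. ∎

### 5.2 Derivatives of the loss function

**Theorem 2.** *Let $0<\lambda\le1$, let $\zeta$ and $\nu$ be arbitrary, and let $M$ be given by (2).*

1. *Under $(R_k)$, the maps $h_\lambda$ and $\theta\mapsto\psi_\theta\in L^\infty(\nu)$ are $\mathscr C^k$, and at every $\theta\in\Theta$*

$$\|D^kh_\lambda(\theta)\|\lesssim\lambda^{1-k}M^{k-2},\qquad\|D^j_\theta\psi_\theta\|\lesssim\lambda^{1-j}M^j\quad(1\le j\le k).\tag{17}$$

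2. *If the model is analytic at $\theta_0$, both maps extend holomorphically to the complex ball $|\theta-\theta_0|<\epsilon\lambda/M$, where $\epsilon>0$ depends only on $L,d,s$. On this ball $\|D^2h_\lambda\|\lesssim1/\lambda$, and the gradient formula holds:*

$$\nabla h_\lambda(\theta)=\mathbb E\left[\frac{\int\nabla_\theta C_\theta(Z,y)\,e^{(\psi_\theta(y)-C_\theta(Z,y))/\lambda}\,d\nu(y)}{\int e^{(\psi_\theta(y)-C_\theta(Z,y))/\lambda}\,d\nu(y)}\right].\tag{18}$$

*Proof.* Fix $\theta_0$. Under $(R_k)$, the map $\theta\mapsto C_\theta\in\mathbb B$ is $\mathscr C^k$, with derivatives $\lesssim1$. Near $\theta_0$, Proposition 2 gives

$$h_\lambda(\theta)=\mathcal V(C_\theta-C_0),\qquad\psi_\theta=\int\Phi(C_\theta-C_0)\,d\zeta-h_\lambda(\theta).\tag{19}$$

Both maps are therefore $\mathscr C^k$. Cauchy's inequalities on $\Omega$, applied to (14), give for $2\le p\le k$

$$|D^p\mathcal V(0)[E_1,\dots,E_p]|\lesssim\frac{\|E_1\|_\infty\|E_2\|_\infty}{\lambda}\prod_{i=3}^p\frac{|||E_i|||}{\lambda}.\tag{20}$$

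If $E$ is a derivative of order $j$ of $C_\theta$ at $\theta_0$, in unit directions, then (12) gives

$$|||E|||/\lambda\lesssim(M/\lambda)^j.\tag{21}$$

For $j=1$ this is the third inequality of (12). For $j\ge2$ it follows from the second, since $M\lambda^{-3/2}\le(M/\lambda)^j$.

By Faà di Bruno's formula, $D^kh_\lambda(\theta_0)$ is a sum of terms $D^p\mathcal V(0)[E_1,\dots,E_p]$, where $E_i$ is a derivative of order $j_i\ge1$ and $\sum_i j_i=k$. The term with $p=1$ is $\lesssim1$. In the other terms $j_3+\dots+j_p\le k-2$, so (20) and (21) bound them by a constant times $\lambda^{-1}(M/\lambda)^{k-2}$.

For the potential, let $E\in\Omega$. The map $t\mapsto\Phi(tE)-tE$ has imaginary part bounded by $\lambda$ on the closed unit disc. Its Taylor coefficients of positive order are determined by the Fourier coefficients of this imaginary part, and are at most $2\lambda$ in norm. Polarization gives

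$$\|D^p\Phi(0)[E_1,\dots,E_p]\|_\infty\lesssim\lambda\prod_{i=1}^p\frac{|||E_i|||}{\lambda}.$$

Together with (19), (21) and Faà di Bruno's formula, this completes the proof of (17).

In the analytic case, $\theta\mapsto C_\theta$ is holomorphic with values in $\mathbb B$. Taylor's formula and (12) show that, for complex $\theta$ with $|\theta-\theta_0|\le1/(2L)$,

$$|||C_\theta-C_0|||\lesssim M|\theta-\theta_0|+M\lambda^{-1/2}|\theta-\theta_0|^2.$$

Hence $C_\theta-C_0\in\Omega$ on the stated ball when $\epsilon$ is small, and (19) defines the extensions. The Hessian bound follows from (14). The first identity in (13) gives (18), because $\rho(z,\cdot)$ has integral one and is proportional to $e^{(\psi_\theta-C_\theta(z,\cdot))/\lambda}$. In particular, the denominator in (18) is almost surely nonzero. ∎

**Remark 2.** For a smooth generator with latent dimension $s<d$, the Hessian of the loss is locally Lipschitz with constant $\lesssim\lambda^{-2}\min\{J,\lambda^{-s/2}\}$. The exponent involves the latent dimension only.

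## 6 Optimality of the bounds

We arrange about $M$ data points along a closed chain with one weak link. A change of $\theta$ has a small effect on each link, and these effects add up on the weak one. Throughout this section, $c(x,y)=|x-y|^2$ and $\Theta=(-1,1)$.

### 6.1 A long chain with few shortcuts

Assume $m\ge1$. We work in $\mathbb R^{m+1}\subset\mathbb R^d$ and write $y^\perp$ for the coordinate along $e_{m+1}$. Set $\tau=2^{-15}$. Let $N$ be a large constant, to be fixed in terms of $m$, and let $r\ge1$ be an integer such that

$$2^{r+1}N\sqrt\lambda\le1.\tag{22}$$

Put $Q=2^{mr}$ and $n=2Q$.

We use the Hilbert ordering of $\{0,\dots,2^r-1\}^m$ (Butz, 1971). In this ordering, consecutive points are lattice neighbors, and each dyadic subcube is visited in one consecutive run. For $m=1$ it is the natural order.

Stretch each coordinate so that the gap between $t-1$ and $t$ becomes $N\sqrt\lambda\,(1+v_2(t))$, where $v_2$ is the dyadic valuation. By (22), the resulting points $p_1,\dots,p_Q$ lie in $[0,1]^m$. If $|i-j|\ge2^{ml}$, the original points lie in different dyadic cubes of side $2^l$. Hence

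$$|p_i-p_j|\ge N\sqrt\lambda\,(1+l).\tag{23}$$

Define an upper and a lower layer by $x_i=(p_i,1)$ and $x_{n+1-i}=(p_i,-1)$ for $1\le i\le Q$. Put $x_{n+1}=x_1$. By (22) and (23), for $1\le j\le n$,

$$\sum_{i\le n,\ i\ne j}|i-j|^2e^{-|x_i-x_j|^2/\lambda}\le2\sum_{l\ge0}2^{3m(l+1)}e^{-N^2(1+l)^2}+n^3e^{-4/\lambda}\le\epsilon_N,\tag{24}$$

where $\epsilon_N\to0$ as $N\to\infty$, uniformly in $r$ and $\lambda$.

**Data.** Let $\nu$ be uniform on the $n$ points

$$y_j=\tfrac12(x_j+x_{j+1})+\beta_je_{m+1}.$$

Here $\beta_j=1$ for odd $j<Q$, $\beta_n=\frac\lambda4\log(n/\tau)$, and $\beta_j=0$ otherwise. By (22), $\beta_n\le\frac12$ when $N$ is large.

**Generator.** We take latent points $z_i$ such that

$$g_\theta(z_i)=x_i+(-1)^i\theta\,e_{m+1}.$$

One fixed smooth generator, affine in $\theta$, achieves this. Take four disjoint translates of $[0,1]^m$, define $g_\theta$ on them by $p\mapsto(p,\pm1\pm\theta)$, and extend it with smooth cutoffs. Place $z_i$ in the translate corresponding to its layer and parity. Additional latent coordinates are ignored. The hypotheses of Section 2.2 then hold with $L$ independent of $r$ and $\lambda$.

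**Latent distribution.** Define

$$w_{ij}=\exp\Big(-\frac{|x_i-y_j|^2-|x_{j+1}-y_j|^2}{\lambda}\Big),\qquad\gamma_{ij}=\frac{w_{ij}}{n\sum_{i'}w_{i'j}},\qquad\zeta(\{z_i\})=\sum_j\gamma_{ij}.$$

The coupling $\gamma\in\Pi(\zeta,\nu)$ has the exponential form of Section 2.1, so it is the optimal plan at $\theta=0$.

**Lemma 3.** *If $N$ is large enough in terms of $m$, then $h_\lambda'''(0)\ge2^{-23}\,n/\lambda^2$.*

*Proof.* Let $E_{ij}=-2(-1)^iy_j^\perp$, so that $|E|\le4$. Then $C_\theta-C_0-\theta E$ is additive and is a polynomial of degree two in $\theta$. By (13),

$$h_\lambda'''(0)=\lambda^{-2}\sum_{i,j}R_{ij}^3\,\gamma_{ij},$$

where $R$ is $E$ minus its $L^2(\gamma)$ projection on additive functions. Lemma 1 and (12) give $\|R\|_\infty\le8n$.

Call the entries $(j,j)$ and $(j+1,j)$ the *cycle*, with $n+1$ read as $1$. On the cycle $w=1$, except that $w_{nn}=\tau/n$. Off the cycle,

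$$w_{ij}\le\exp\big(-\min(|x_i-x_j|,|x_i-x_{j+1}|)^2/\lambda\big),\tag{25}$$

with an additional factor $\tau/n$ when $j=n$ and $i>Q$. To see this, note that

$$-\lambda\log w_{ij}=\langle x_i-x_j,\,x_i-x_{j+1}\rangle+2\beta_j(x_{j+1}^\perp-x_i^\perp).$$

The points $x_j$ and $x_{j+1}$ differ in one coordinate, and the corresponding coordinate of $x_i$ is not strictly between theirs. So the first term is at least the squared minimum in (25). The second term is nonnegative, and it equals $4\beta_n$ when $j=n$ and $i>Q$.

Removing $(n,n)$ from the cycle leaves a spanning path of the bipartite graph. There is therefore a matrix $R^0$ that vanishes on this path and differs from $E$ by an additive function. Summing along the path gives

$$|R^0_{ij}|\lesssim1+|i-j|\quad(j<n),\qquad|R^0_{in}|\lesssim i,$$

with absolute constants. Alternating sums around the cycle vanish on additive functions, so

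$$R^0_{nn}=S:=\sum_j(E_{jj}-E_{j+1,j})=-4\sum_j(-1)^jy_j^\perp=n-4\beta_n\in[n/2,n].$$

By (24) and (25), the sum of $(R^0_{ij})^2\gamma_{ij}$ off the cycle is $O(\epsilon_N)$. For $j=n$ and $i>Q$, this uses the additional factor $\tau/n$. Fix $N$ so that this sum is at most $\tau^2$, and so that the column sums of $w$ are at most $3$, the last one being at most $2$. Then

$$\frac{\tau}{2n^2}\le\gamma_{nn}\le\frac{\tau}{n^2},\qquad\|R^0\|^2_{L^2(\gamma)}\le S^2\gamma_{nn}+\tau^2,$$

and every other cycle entry of $\gamma$ is at least $1/(3n)$.

The alternating sum of $R$ around the cycle is also $S$. By the Cauchy–Schwarz inequality,

$$\|R\|_{L^2(\gamma)}^2\ge\frac{S^2}{\gamma_{nn}^{-1}+6n^2}\ge S^2\gamma_{nn}-6\tau^2.$$

Since $R$ is orthogonal to $R^0-R$, it follows that $\|R-R^0\|^2_{L^2(\gamma)}\le7\tau^2$. Consequently $|R_{nn}-S|^2\le14\tau n^2$, so $R_{nn}\ge n/4$. Moreover, the sum of $R_{ij}^2\gamma_{ij}$ over $(i,j)\ne(n,n)$ is at most $16\tau^2$. Therefore

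$$\sum_{i,j}R_{ij}^3\gamma_{ij}\ge\frac{\tau}{2n^2}\Big(\frac n4\Big)^3-8n\cdot16\tau^2=\frac{\tau n}{256}.\qquad∎$$

### 6.2 Lower bound at every order

**Theorem 3.** *Let $d\ge1$, $1\le s\le\infty$ and $k\ge2$. There are $L$ and $\epsilon>0$, depending only on $d,s,k$, with the following property. For all $0<\lambda\le1$ and $2\le J\le\infty$, some model satisfies*

$$\sup_{|\theta|<1}|h_\lambda^{(k)}(\theta)|\ge\epsilon\,\lambda^{1-k}M^{k-2}.$$

*This model has the quadratic cost, a generator affine in $\theta$, and a uniform target on at most $J$ points. With constant $L$, it satisfies $(R_k)$, has latent dimension $s$, and is analytic at every parameter.*

*Proof.* If $M$ is bounded by a constant depending only on $d,s,k$, example (3) suffices. This includes the case $m=0$. The same example settles $k=2$.

Otherwise, take the largest $r$ that satisfies (22) and $2^{mr+1}\le J$. Then $n\asymp M$, and Lemma 3 settles $k=3$.

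Let $k\ge4$ and $0<a<1$. On $[-a,a]$, the Taylor polynomial of degree $k-3$ of $h_\lambda''$ at $0$ is bounded by $\sup|h_\lambda''|+a^{k-2}\sup|h_\lambda^{(k)}|$. Equivalence of norms on polynomials bounds its linear coefficient. As $|h_\lambda''|\lesssim1/\lambda$ by Theorem 2, we obtain

$$\frac n{\lambda^2}\lesssim h_\lambda'''(0)\lesssim\frac1{a\lambda}+a^{k-3}\sup|h_\lambda^{(k)}|.$$

Choose $a=B\lambda/n$, with a constant $B$ large enough to absorb the first term on the right. We have $a<1$ because $M$ is large. Thus

$$\sup|h_\lambda^{(k)}|\gtrsim\frac n{\lambda^2}\Big(\frac n\lambda\Big)^{k-3}\asymp\lambda^{1-k}M^{k-2}.\qquad∎$$

**Remark 3.** The radius in Theorem 2 is optimal in the following sense. If $h_\lambda$ extends to a disc of radius $a$ about $\theta_0$, with $|h_\lambda''|\le B/\lambda$ there, then Cauchy's inequality gives $|h_\lambda'''(\theta_0)|\le B/(a\lambda)$. At a suitable parameter of the models above, this forces $a\lesssim B\lambda/M$.

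## 7 Conclusion

Over all smooth models with given bounds, the largest $k$-th derivative of the entropic loss has order

$$\lambda^{1-k}\min\{J,\lambda^{-\min(s,d-1)/2}\}^{k-2}.$$

The exponential constants of earlier general estimates are therefore not intrinsic to the loss. On the other hand, the dimension-free exponent of the Hessian does not persist at third order.

Our constants depend on the dimensions, and the lower bounds use finitely supported latent distributions. We do not know whether the exponents improve when the latent law is uniform on a cube and the generator is uniformly smooth in $z$. The self-transport term of the Sinkhorn divergence is not treated here.
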